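# Limits of Sparsity Relaxation in Support Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic guarantees for Hard Thresholding Pursuit (HTP) recover the support of an arbitrary $\bar k$-sparse vector $\bar x$ once its nonzero entries exceed about $\sqrt{\bar k}\,\|\nabla f(\bar x)\|_\infty$. Returning more than $\bar k$ coordinates is known to remove the need for a small condition number. We determine whether it can also remove the factor $\sqrt{\bar k}$.

For general losses with condition number $\kappa>1$ it cannot. We find the exact signal threshold, of order $\sqrt{\bar k}$, below which no output size independent of the dimension suffices for any method. For quadratic losses it can, at a quasi-polynomial price. Suppose that $\kappa>1$ is fixed and that the nonzero entries are at least $\mu\|\nabla f(\bar x)\|_\infty/m$, where $\mu>2$ is fixed and $m$ is the strong convexity constant. Then the optimal worst-case output size is $\bar k^{\Theta(\log\bar k)}$, and HTP followed by a thresholding step on the Hessian attains this order. For $\kappa\ge2$, the constant in the exponent is of order $\sqrt\kappa$, up to a factor $\log\kappa$. For $\kappa=1+\bar k^{-\beta}$ with fixed $\beta>0$, we determine the optimal size up to a constant factor. The lower bounds use no complexity assumption and concern worst-case noise.

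## 1 Introduction

Many tasks in high dimensional learning take the form

$$\min_{x\in\mathbb R^p} f(x)\quad\text{s.t. }\|x\|_0\le k, \tag{1}$$

where $f$ is a smooth convex loss. The object of interest is often the support of a $\bar k$-sparse parameter $\bar x$ at which the gradient is small in every coordinate. In linear regression, for instance, $\|\nabla f(\bar x)\|_\infty$ is the largest correlation between a feature and the noise.

HTP (Foucart, 2011) is a standard method for (1). Starting from zero, each iteration takes a gradient step of length $\eta$, selects the set $F$ of the $k$ largest entries in magnitude, and minimizes $f$ over vectors supported on $F$. The method stops when two consecutive sets agree.

Yuan, Li and Zhang (2016) gave a deterministic analysis of its support recovery. Following Jain et al. (2014), they avoid restricted isometry assumptions by relaxing the sparsity level to $k\ge(1+16\kappa^2)\bar k$, where $\kappa$ is the restricted condition number. The goal then becomes *relaxed support recovery*: the output should contain $\mathrm{supp}(\bar x)$.

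### 1.1 An open problem: can relaxation remove the factor $\sqrt{\bar k}$?

Consider the x-min condition

$$\bar x_{\min}\ \ge\ \frac{\mu}{m}\,\|\nabla f(\bar x)\|_\infty , \tag{2}$$

where $m$ is the strong convexity constant. We call $\mu$ the *margin*. Estimation error bounds give recovery at a margin of order $\sqrt{\bar k}$, whereas a constant margin is enough for orthogonal designs.

Yuan et al. (2016, Table 2) state three conditions with no explicit square root of the sparsity. One concerns the global minimizer of (1). The other two involve an $\ell_1$-curvature and an objective gap, either of which can hide a dependence on the sparsity. This leaves the following question.

> For an arbitrary $\bar x$ satisfying (2) with constant $\mu$, is relaxed support recovery possible at a sparsity level that does not depend on $p$? If so, at what level?

### 1.2 Overview of our results

Our *first* result (Theorem 1) concerns general strongly convex and smooth losses. A dimension-free level exists when $\mu$ is above

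$$\mu^\star=\max\Big\{2,\ 1+\frac{\kappa-1}{2\kappa}\big(\sqrt{\bar k}-1\big)\Big\}, \tag{3}$$

and no such level exists when $\mu$ is below it. In this class, therefore, the order $\sqrt{\bar k}$ cannot be improved for any fixed $\kappa>1$.

Our *second* result (Theorems 2 and 3) gives lower bounds for quadratic losses. For every fixed $\kappa>1$ and fixed margin, any method needs $\bar k^{\Omega(\log\bar k)}$ coordinates in the worst case. A method that returns polynomially many can be forced to miss a constant fraction of the support. For fixed $\kappa,\mu\ge2$, the constant in the exponent is at least of order $\sqrt\kappa/\log(\mu\kappa)$.

Our *third* result (Theorem 4) gives upper bounds for quadratic losses with $\mu>2$. It needs only restricted strong convexity and smoothness, at twice the output size. It matches the order $\bar k^{\Theta(\log \bar k)}$, with a constant of order $\sqrt\kappa$ in the exponent. Table 1 summarizes the comparison.

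**Table 1:** Output sizes for support recovery under (2), with worst-case noise.

| Result | Loss | Margin $\mu$ | Output size |
|---|---|---|---|
| Yuan et al. (2016, Theorem 2(1)) | general, $\kappa<8/7$, with a margin at the minimizer of (1) | $2\sqrt{2\bar k}$ | $\bar k$ suffices |
| Jain et al. (2014); Shen & Li (2017) | general, fixed $\kappa$ | order $\sqrt{\bar k}$ | $O(\kappa^2\bar k)$ suffices |
| Chen et al. (2026) | least squares, Gaussian design, $n\gtrsim\bar k^2\log(p/\bar k)$ | constant | $\bar k$ suffices |
| **Theorem 1** | general | below $\mu^\star$ | no dimension-free size suffices |
| **Corollary 1(a)** | quadratic, fixed $\kappa>1$ | fixed, above 2 | $\bar k^{\Theta(\log\bar k)}$ is optimal |
| **Corollary 1(c)** | quadratic, $\kappa=1+\bar k^{-\beta}$ | fixed, above 2 | $\Theta\big(\bar k^{\sum_{i\ge0}(1-2i\beta)_+}\big)$ is optimal |

### 1.3 Notation and organization

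**Notation.** We write $[x]_j$ for an entry of $x$, $x_S$ for its restriction to $S$, and $x_{\min}$ for its smallest nonzero magnitude. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The submatrix of $H$ with rows $P$ and columns $Q$ is $H_{P,Q}$. The indicator vector of $S$ is $\mathbf 1_S$, and $(a)_+=\max\{a,0\}$. Ties in any selection are broken by index. Throughout,

$$\alpha=\frac{\kappa+1}{2\kappa},\qquad\gamma=\frac{\kappa-1}{2\kappa},$$

so that $\alpha+\gamma=1$ and $\alpha-\gamma=1/\kappa$.

**Organization.** The results are stated in §2 and applied to linear regression in §3. We conclude in §4. All proofs are in Appendices A–F.

## 2 A Deterministic Relaxed Recovery Analysis

The analysis has three parts:

- a way to build losses with prescribed gradients (Proposition 1);
- the threshold for general losses (Theorem 1);
- lower and upper bounds for quadratic losses (Theorems 2–4).

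**Definition 1** (Restricted strong convexity and smoothness). *A differentiable $f$ is $m$-strongly convex and $M$-smooth at level $s$ if*

$$\frac m2\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac M2\|x-y\|^2\quad\text{whenever }\|x-y\|_0\le s .$$

*We put $\kappa=M/m$. If no level is named, the inequalities hold for all $x,y$.*

**Definition 2** (Targets). *Given $\bar k$, $\mu>0$ and $m$, a target of $f$ is a nonzero $\bar k$-sparse vector satisfying (2). Let $U(f)$ be the union of the supports of all targets. Let $K_{\rm all}(\bar k,\kappa,\mu)$ be the supremum of $|U(f)|$ over all dimensions $p$ and all $m$-strongly convex, $\kappa m$-smooth losses. Let $K_{\rm quad}(\bar k,\kappa,\mu)$ be the same supremum over quadratic losses.*

By scaling we may take $m=1$. A method sees $f$ but not $\bar x$, so it guarantees relaxed recovery of every target exactly when its output contains $U(f)$. Hence $K_{\rm all}$ and $K_{\rm quad}$ are the optimal dimension-free sparsity levels, even with unlimited computation. Our examples satisfy Definition 1 at every level, so the lower bounds also apply under restricted assumptions.

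### 2.1 Preliminary: losses with prescribed gradients

It is easier to choose a gradient first and then compute the point at which it occurs.

**Proposition 1.** *Let $z\in\mathbb R^p$, and let $\varphi:\mathbb R^p\to\mathbb R$ have a $1$-Lipschitz gradient. There is a $1$-strongly convex and $\kappa$-smooth loss $f$ such that*

$$\nabla f\big(z+\alpha g+\gamma\nabla\varphi(g)\big)=g\qquad\text{for all }g\in\mathbb R^p .$$

*If $\varphi(g)=\frac12g^\top Jg$ with $J$ symmetric and $\|J\|\le1$, one may take $f(x)=\frac12(x-z)^\top W^{-1}(x-z)$, where $W=\alpha I+\gamma J$.*

The proof is in Appendix A.

### 2.2 Main results: the optimal sparsity level

We begin with general losses. The following theorem is proved in Appendix B.

**Theorem 1.** *Let $\bar k\ge1$ and $\kappa\ge1$, and let $\mu^\star$ be given by (3).*

*(a) If $\mu<\mu^\star$, then $K_{\rm all}=\infty$. If $\mu\le2$, then even $K_{\rm quad}=\infty$.*

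*(b) If $\mu>\mu^\star$, then $K_{\rm all}<\infty$.*

*(c) If $\mu\le\gamma\sqrt{\bar k-1}/24$, then for some $1$-strongly convex, $\kappa$-smooth loss, the targets with $\|\nabla f(\bar x)\|_\infty=1$ already cover at least $e^{(\bar k-1)/8}$ coordinates.*

**Remark 1.** The example for part (a) uses targets with very different noise levels. Part (c) shows that, at a smaller margin of the same order, revealing the noise level still leaves an exponential cost.

For quadratic losses the threshold turns out to be $2$, and the issue becomes the size of $K_{\rm quad}$. Our first lower bound is proved in Appendix C.

**Theorem 2.** *Let $\kappa>1$, $\mu>0$ and $\bar k\ge2$. Let $b$ be the smallest power of two with $b\ge(\mu+1)/\gamma$. Let $r_0$ be the largest power of two with $r_0\le\bar k/2$, and put $r_i=r_0b^{-2i}$.*

*There is a $1$-strongly convex, $\kappa$-smooth quadratic loss with the following property. For every $t\ge0$ with $r_t\ge1$, there are disjoint index sets of size $r_t$, each contained in the support of a target, whose total size is at least $\frac12r_0r_1\cdots r_t$. In particular,*

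$$K_{\rm quad}\ \ge\ \frac12\prod_{i\ge0}\max\{1,r_i\}.$$

**Remark 2.** The coordinates of this example form a tree of blocks. A sign pattern in the gradient on one block creates a strong signal on one of its children. That child can then carry a new sign pattern. The supports of the resulting targets follow paths in the tree, so each is small while their union is large.

The unconstrained minimizer $z$ is supported on the root block. Whenever HTP selects a set containing that block, its debiasing step returns $z$. Thus, if $r_1\ge1$, no HTP iterate contains the support of one of these targets, whatever the sparsity level and step-size.

The exponent in Theorem 2 stays bounded as $\kappa$ grows. A second construction, given in Appendix D, shows that the true exponent does not.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all fixed $\kappa\ge2$ and $\mu\ge2$ and all sufficiently large $\bar k$,*

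$$\ln K_{\rm quad}\ \ge\ \frac{c\,\sqrt\kappa}{\ln(\mu\kappa)}\,\ln^2\bar k .$$

**Remark 3.** In Theorem 2, every branching shrinks the block size by the factor $b^2$. In Theorem 3, one sign pattern stores many future branching decisions. The Hessian reads them one at a time, and each reading costs only an $O(1/\sqrt\kappa)$ fraction of the amplitude.

We now turn to the upper bound. For $\kappa>1$ and $\mu>2$, put $\sigma=(\mu-2)/(4\mu)$, and let $\omega>1$ solve $(\omega-1)^2/\omega=2\sigma/(\kappa-1)$. Define

$$k_0=\lceil(1+16\kappa^2)\bar k\rceil,\qquad R=\frac{3\sqrt{k_0}}{\mu},\qquad\Gamma=\frac{\omega^2}{(\omega-1)^2},\qquad\rho_i=\Gamma R\,\omega^{-i}.$$

Let $\ell$ be the number of integers $i\ge1$ with $\rho_i\ge1$, and set

$$n_0=k_0+\lceil(\kappa R/\sigma)^2\rceil,\qquad n_i=\lceil(\Gamma\ell\rho_i)^2\rceil\,n_{i-1},\qquad k=n_0+\dots+n_\ell. \tag{4}$$

These numbers depend only on $\bar k,\kappa,\mu$.

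---

**Algorithm 1:** HTP with support expansion.

**Input:** A quadratic loss $f$ with Hessian $H$, and $\bar k,\mu,m,M$. If $p\le k$, return all coordinates.

(S1) Run HTP with sparsity level $k_0$ and step-size $1/(2M)$. Let $\hat x$ be its output and $F$ its final index set.

(S2) Form $P_0$ by adding to $F$ the $n_0-k_0$ indices outside $F$ with the largest $|[\nabla f(\hat x)]_j|$.

(S3) For $i=1,\dots,\ell$, let $P_i$ be the $n_i$ indices outside $P_0\cup\dots\cup P_{i-1}$ with the largest row norms $\|H_{j,P_{i-1}}\|$.

**Output:** $P_0\cup\dots\cup P_\ell$.

---

**Theorem 4.** *Let $\kappa>1$ and $\mu>2$, and let $k$ be given by (4). Assume that $f$ is quadratic, and is $m$-strongly convex and $\kappa m$-smooth at level $2k$. Then Algorithm 1 terminates and returns at most $k$ indices, which contain the support of every target. For fixed $\kappa,\mu$ and $\bar k\to\infty$,*

$$\ln k\ \le\ \Big(\frac1{4\ln\omega}+o(1)\Big)\ln^2\bar k .$$

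The proof is in Appendix E. The algorithm does not need the noise level, and step (S3) reads at most $pk$ entries of $H$. Appendix F combines the bounds as follows.

**Corollary 1.** *Fix $\mu>2$ and let $\bar k\to\infty$.*

*(a) For fixed $\kappa>1$, $K_{\rm quad}=\bar k^{\Theta(\log\bar k)}$. For fixed $\kappa\ge2$ and all large $\bar k$,*

$$\frac{c\,\sqrt\kappa}{\ln(\mu\kappa)}\ \le\ \frac{\ln K_{\rm quad}}{\ln^2\bar k}\ \le\ \sqrt{\frac{\mu\kappa}{\mu-2}} .$$

*(b) For fixed $\kappa>1$ and $a>0$, there is a $1$-strongly convex, $\kappa$-smooth quadratic loss for which every set of at most $\bar k^a$ indices misses $\Omega(\bar k)$ support coordinates of some target.*

*(c) For $\kappa=1+\bar k^{-\beta}$ with fixed $\beta>0$,*

$$K_{\rm quad}=\Theta\big(\bar k^{\nu(\beta)}\big),\qquad\nu(\beta)=\sum_{i\ge0}(1-2i\beta)_+ .$$

**Remark 4.** The exponent $\nu(\beta)$ equals $1$ for $\beta\ge\frac12$. It equals $2-2\beta$ on $[\frac14,\frac12]$ and $3-6\beta$ on $[\frac16,\frac14]$, and it changes slope at every point $1/(2i)$. Each change corresponds to one more level of the tree.

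### 2.3 Comparison against prior results

- **Deterministic analyses of HTP.** The bounds of Jain et al. (2014) and Shen & Li (2017) yield (2) with a margin of order $\sqrt{\bar k}$ for fixed $\kappa$. Yuan et al. (2016) allow smaller margins for special targets, such as those optimal on their own support. Theorem 1 shows that such improvements cannot extend to all targets.

- **Constant margins with worst-case noise.** The closest work is Chen et al. (2026), who study exact selection under (2) with constant $\mu$ for isotropic Gaussian designs. When the signal and noise may depend on the design, they show that $\Omega(\bar k^2)$ samples are necessary and $O(\bar k^2\log(p/\bar k))$ are sufficient. Their obstruction is a large $\ell_\infty$ operator norm of an inverse Gram matrix, and a single edge of our tree uses the same effect. Their lower bound concerns exact selection and $\ell_\infty$ estimation, and does not address larger output sets. Positive results in this line rely on incoherence (Lounici, 2008) or an $\ell_\infty$ form of restricted isometry. Theorem 4 needs neither.

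- **Independent noise and screening.** With independent sub-Gaussian noise, the square root can be avoided under restricted isometry conditions (Zhang et al., 2025). Our lower bounds show that such results cannot be derived from $\|\nabla f(\bar x)\|_\infty$ and the condition number alone. Relaxed recovery is also known as sure screening (Fan & Lv, 2008). Following large entries of the Gram matrix is the idea of graphlet screening (Jin et al., 2014), which assumes a sparse dependence graph. Step (S3) assumes no such graph.

- **Techniques.** Theorem 1(b) uses the sunflower lemma (Erdős & Rado, 1960). Theorem 3 uses the tridiagonal chain of Nesterov (2004), split into two-dimensional pieces as in Arjevani & Shamir (2015), together with bent functions (Rothaus, 1976). Its storage of many bits in one matrix was suggested by conditional disclosure protocols (Gay et al., 2015). The weighted estimate behind Theorem 4 adapts the exponential weight method of Combes & Thomas (1973); see also Demko et al. (1984).

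## 3 Application to Sparse Linear Regression

Let $v=A\bar w+\varepsilon$ with $A\in\mathbb R^{n\times p}$, and let $f(w)=\frac1{2n}\|v-Aw\|^2$. Condition (2) becomes

$$\bar w_{\min}\ge\frac{\mu}{mn}\,\|A^\top\varepsilon\|_\infty .$$

Suppose that $\mu>2$ and that the $2k$-sparse eigenvalues of $A^\top A/n$ lie in $[m,\kappa m]$. By Theorem 4, Algorithm 1 then retains all of $\mathrm{supp}(\bar w)$. The noise may be biased and may depend on both $A$ and $\bar w$.

Conversely, take $W$ and $z$ from the proof of Theorem 2, and set $n=p$, $A=\sqrt n\,W^{-1/2}$ and $v=Az$. Choose a leaf of the tree uniformly at random, let $\bar w$ be its target, and put $\varepsilon=A(z-\bar w)$. The data do not depend on the leaf, and the leaf blocks are disjoint. So any procedure that returns at most $k$ features, randomized or not, contains $\mathrm{supp}(\bar w)$ with probability at most

$$2k\Big/\prod_{i\ge0}\max\{1,r_i\}.$$

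For fixed $\kappa>1$ and $\mu$, and $k$ polynomial in $\bar k$, this probability is $\bar k^{-\Omega(\log\bar k)}$.

## 4 Conclusions

Under worst-case noise and a fixed condition number $\kappa>1$, no dimension-free relaxation removes the factor $\sqrt{\bar k}$ for general losses. For quadratic losses any fixed margin above $2$ is attainable, and the necessary and sufficient sparsity level is $\bar k^{\Theta(\log\bar k)}$.

Some questions remain open. Our bounds on the constant in the exponent differ by a factor of order $\log\kappa$. We have not determined $K_{\rm quad}$ for margins that grow with $\bar k$. We also do not know how the logistic loss behaves, since it is neither quadratic nor among the examples of Theorem 1.

## A Technical Lemmas

*Proof of Proposition 1.* The function $g\mapsto\langle z,g\rangle+\frac\alpha2\|g\|^2+\gamma\varphi(g)$ is $(1/\kappa)$-strongly convex and $1$-smooth. Its convex conjugate $f$ is therefore $1$-strongly convex and $\kappa$-smooth, and the two gradient maps are inverse to each other. In the quadratic case the conjugate is the stated function. $\square$

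**Lemma 1.** *Let $f$ be $1$-strongly convex and $\kappa$-smooth at level $|S|$, and let $x,x'$ be supported in $S$. Put $d=x-x'$ and $g=(\nabla f(x)-\nabla f(x'))_S$. Then*

$$\|d\|^2\le\langle g,d\rangle,\qquad\|d-\alpha g\|\le\gamma\|g\|,\qquad\|d\|\le\|g\|\le\kappa\|d\| .$$

*Proof.* The first inequality follows from strong convexity. Theorem 2.1.12 of Nesterov (2004), applied on $\mathbb R^S$, gives $(\kappa+1)\langle g,d\rangle\ge\kappa\|d\|^2+\|g\|^2$. Since $\alpha^2-\gamma^2=1/\kappa$, this is the second inequality. The last pair follows from the second by the triangle inequality. $\square$

The next lemma is a standard estimation bound in the style of Jain et al. (2014).

**Lemma 2.** *Let $k_0\ge(1+16\kappa^2)\bar k$, and let $f$ be $1$-strongly convex and $\kappa$-smooth at level $2k_0$. Then HTP with sparsity level $k_0$ and step-size $1/(2\kappa)$ terminates. Its output satisfies $\|\hat x-\bar x\|\le3\sqrt{k_0}\,\|\nabla f(\bar x)\|_\infty$ for every $\bar k$-sparse $\bar x$.*

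*Proof.* Let $x$ be an iterate, and let $x'$ be the best $k_0$-term approximation of $x-\nabla f(x)/(2\kappa)$. Comparing $x'$ with $x$ gives $\langle\nabla f(x),x'-x\rangle\le-\kappa\|x'-x\|^2$. By smoothness,

$$f(x')\le f(x)-\frac\kappa2\|x'-x\|^2 .$$

The next iterate is the unique minimizer on the selected set, so it either has a smaller loss than $x$ or equals $x$. There are finitely many index sets. Hence two consecutive iterates eventually agree, and HTP stops.

At termination, $\nabla f(\hat x)$ vanishes on $F$, and $|[\nabla f(\hat x)]_j|\le2\kappa|[\hat x]_i|$ for all $j\notin F$ and $i\in F$. Let $S=\mathrm{supp}(\bar x)$ and $d=\bar x-\hat x$. Then

$$\|(\nabla f(\hat x))_{S\cup F}\|^2\le\frac{4\kappa^2\bar k}{k_0-\bar k}\,\|\hat x_{F\setminus S}\|^2\le\frac14\|d\|^2 .$$

Lemma 1 gives $\|d\|\le\sqrt{k_0+\bar k}\,\|\nabla f(\bar x)\|_\infty+\frac12\|d\|$, which implies the claim. $\square$

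For the last lemma, let $V$ be a coordinate space over $\mathbb F_2$ with $q$ elements. Let $\Omega=V^{D+1}\times V^T\times Z$, where $Z$ is any finite nonempty padding set. For $X\in\mathbb F_2^{D\times T}$ with columns $y_1,\dots,y_T$, define $\psi_X\in\mathbb R^\Omega$ by

$$\psi_X(u_0,\dots,u_D,v_1,\dots,v_T,\cdot)=(-1)^{\sum_{i=1}^D\sum_{t=1}^TX_{it}\langle u_i,v_t\rangle}.$$

**Lemma 3.** *For each $a\in\mathbb F_2^D$ and $1\le t\le T$, there is an orthogonal matrix $Q_{a,t}$ on $\mathbb R^\Omega$ such that, for every $X$, the entries of $Q_{a,t}\psi_X$ lie in*

$$\{0,\pm q\}\ \text{ if }\langle a,y_t\rangle=0,\qquad\qquad\{\pm1\}\ \text{ if }\langle a,y_t\rangle=1 .$$

*Proof.* Let $(\xi,\xi')\in V^2$ act on $\Omega$ by adding $\xi$ to $u_0$, adding $a_i\xi$ to $u_i$ for $i\ge1$, and adding $\xi'$ to $v_t$. Every orbit has $q^2$ points. Identify each orbit with $V^2$ by choosing a base point. Let $Q_{a,t}$ act on each orbit as the Walsh–Hadamard transform, normalized by $1/q$.

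On an orbit, the exponent of $\psi_X$ is $\langle a,y_t\rangle\langle\xi,\xi'\rangle$ plus an affine function of $(\xi,\xi')$. If $\langle a,y_t\rangle=0$, then $\psi_X$ is a character up to sign. Its transform has one nonzero entry, equal to $\pm q$.

Otherwise each entry of the transform has the form

$$\pm\frac1q\sum_{\xi,\xi'}(-1)^{\langle\xi,\xi'\rangle+\langle\xi,w\rangle+\langle w',\xi'\rangle}.$$

The sum over $\xi$ vanishes unless $\xi'=w$, so this entry is $\pm1$. $\square$

## B Proof of Theorem 1

Note that $\mu^\star=\max\{2,\alpha+\gamma\sqrt{\bar k}\}$.

**Part (a).** For $f(x)=\frac12\|x-\mathbf 1\|^2$, every vector $2e_j$ has a gradient of sup-norm $1$. If $\mu\le2$, all these vectors are targets, and $|U(f)|=p$ is unbounded.

Now let $\mu<\alpha+\gamma\sqrt{\bar k}$. Choose $\epsilon>0$ with $\mu\le\alpha+\gamma\sqrt{\bar k}/(1+3\epsilon)$. The coordinates are $1,\dots,N$ together with a further set $C$ of size $\bar k-1$. For $j\le N$, let $J_j$ be a symmetric orthogonal matrix mapping $\mathbf 1_C+e_j$ to $\sqrt{\bar k}\,e_j$. It exists because the two vectors have equal length.

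Choose smooth functions $\zeta_1,\dots,\zeta_N:\mathbb R\to[0,1]$ with disjoint compact supports. We require $|\zeta_j'|,|\zeta_j''|\le\epsilon$, and that $\zeta_j=1$ on some open interval $I_j$. Define

$$\varphi(g)=\frac1{1+3\epsilon}\sum_{j=1}^N\zeta_j(\ln\|g\|)\cdot\frac12g^\top J_jg,\qquad\varphi(0)=0 .$$

This function vanishes near the origin and is smooth. The factor $\zeta_j(\ln\|g\|)$ has gradient norm at most $\epsilon/\|g\|$ and Hessian norm at most $2\epsilon/\|g\|^2$. By the product rule, each summand has Hessian norm at most $1+2\epsilon+\epsilon$. The summands have disjoint supports, so $\nabla\varphi$ is $1$-Lipschitz.

Pick $\lambda_j>0$ with $\ln(\lambda_j\sqrt{\bar k})\in I_j$. Apply Proposition 1 with $z=\mu(\max_j\lambda_j)\mathbf 1_C$. The gradient $\lambda_j(\mathbf 1_C+e_j)$ is attained at

$$z+\alpha\lambda_j\mathbf 1_C+\lambda_j\Big(\alpha+\frac{\gamma\sqrt{\bar k}}{1+3\epsilon}\Big)e_j .$$

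This vector has support $C\cup\{j\}$, and its nonzero entries are at least $\mu\lambda_j$. It is therefore a target. So $|U(f)|\ge N$, with $N$ arbitrary.

**Part (b).** We use the sunflower lemma (Erdős & Rado, 1960) in the following form. Any family of more than $\bar k\cdot\bar k!\,N^{\bar k}$ nonempty sets of size at most $\bar k$ contains $N+1$ sets of equal size whose pairwise intersections all equal one set $C$. It suffices to bound $N$ for such a family of target supports. Below, $O(1)$ depends only on $\bar k,\kappa,\mu$.

Let $x^0,\dots,x^N$ be corresponding targets, with $N\ge1$. Their supports outside $C$ are nonempty and disjoint. Put $\lambda_i=x^i_{\min}/\mu$, so that $\|\nabla f(x^i)\|_\infty\le\lambda_i$. Order the targets so that $\lambda_0\le\dots\le\lambda_N$. Replacing $f(x)$ by $f(\lambda_1x)/\lambda_1^2$, we may assume $\lambda_1=1$.

By Lemma 1, $\|x^1-x^0\|\le2\sqrt{2\bar k}$. Let $z=x^1_C$. Since $x^0$ vanishes on $\mathrm{supp}(x^1)\setminus C$, we have $\|x^1-z\|\le\|x^1-x^0\|$. Smoothness then gives $\|\nabla f(z)\|_\infty=O(1)$.

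For $i\ge1$, apply Lemma 1 to $x^i$ and $z$ with $S=\mathrm{supp}(x^i)$. At any $j\in S\setminus C$,

$$\mu\lambda_i\le|[d]_j|\le\alpha|[g]_j|+\gamma\|g\|\le(\alpha+\gamma\sqrt{\bar k})(\lambda_i+O(1)).$$

As $\mu>\alpha+\gamma\sqrt{\bar k}$, it follows that $\lambda_i=O(1)$. Lemma 1 then gives $\|x^i-z\|=O(1)$. The $N$ points $(\lambda_i,x^i_C-z)$ thus lie in a ball of radius $O(1)$ in dimension at most $\bar k$.

Suppose that two of these points, with indices $1\le i<j$, are within distance $\epsilon$. Let $w$ be the part of $x^i-x^j$ outside $C$. It is nonzero, and its nonzero entries have magnitude at least $\mu\lambda_i$. By strong convexity,

$$\mu\lambda_i\|w\|_1\le\|w\|^2\le\langle\nabla f(x^i)-\nabla f(x^j),x^i-x^j\rangle\le(2\lambda_i+\epsilon)\big(\|w\|_1+\sqrt{\bar k}\,\epsilon\big).$$

Since $\lambda_i\ge1$ and $\|w\|_1\ge1$, this gives $\mu\le(2+\epsilon)(1+\sqrt{\bar k}\,\epsilon)$. Because $\mu>2$, the inequality fails for some $\epsilon>0$ depending only on $\bar k$ and $\mu$. The points are therefore $\epsilon$-separated, and $N=O(1)$.

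**Part (c).** Let $|C|=\bar k-1$ and $r=\sqrt{|C|}/2$. By Hoeffding's inequality, a Hamming ball of radius $|C|/4$ contains at most a fraction $e^{-|C|/8}$ of $\{\pm1\}^C$. Greedy selection therefore gives $N\ge e^{|C|/8}$ sign vectors $g^1,\dots,g^N$ on $C$ at pairwise Euclidean distance at least $2r$. Extend them by zero to new coordinates $1,\dots,N$, and put

$$\varphi(g)=\frac r{12}\sum_{j=1}^N[g]_j\Big(1-\frac{\|g-g^j\|^2}{r^2}\Big)_+^2 .$$

This function is continuously differentiable, and its summands vanish outside disjoint open balls. Inside the $j$th ball we have $|[g]_j|\le r$. There the squared factor has gradient norm at most $2/r$ and Hessian norm at most $8/r^2$. Hence $\|\nabla^2\varphi\|\le\frac r{12}(\frac4r+\frac8r)=1$ inside each ball, and $\nabla\varphi$ is $1$-Lipschitz.

Apply Proposition 1 with $z=(\mu+1)\mathbf 1_C$. The gradient $g^j$ is attained at $z+\alpha g^j+\frac{\gamma r}{12}e_j$. Since $\gamma r/12\ge\mu$, this is a target with support $C\cup\{j\}$. $\square$

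## C Proof of Theorem 2

Let $L$ be the last index with $r_L\ge1$. We have $b\ge4$, and $r_0,\dots,r_L$ are powers of two.

**Step (a): the loss.** Build a tree of disjoint coordinate blocks in which a block at depth $i$ has size $r_i$. For $i<L$, such a block has one child for each of the $r_i-1$ nonconstant rows $h$ of the Walsh–Hadamard matrix of order $r_i$.

For each edge, pair the unit vector $h/\sqrt{r_i}$ on the parent with the unit vector $\mathbf 1/\sqrt{r_{i+1}}$ on the child. Over all edges, these vectors are orthonormal. Let $J$ exchange the two vectors of each pair and vanish on the orthogonal complement of their span. Then $J$ is symmetric, $\|J\|\le1$, and $Jh=b\mathbf 1$ on the child labelled $h$.

Let $z$ equal $\mu+1$ on the root block and zero elsewhere. Take the quadratic loss of Proposition 1.

**Step (b): the targets.** Fix a path from the root to a leaf, with labels $h_0,\dots,h_{L-1}$. Let $g$ equal $h_i$ on the depth-$i$ block of the path for $i<L$, and zero elsewhere. The point $\bar x=z+\alpha g+\gamma Jg$ has gradient $g$, and $\|g\|_\infty\le1$.

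This point vanishes off the path. Its entries are at least $\mu+1-\alpha\ge\mu$ on the root, and at least $\gamma b-\alpha\ge\mu$ on the other blocks of the path. Its support has size $\sum_{i\le L}r_i\le2r_0\le\bar k$. So $\bar x$ is a target whose support is the whole path.

**Step (c): counting.** Every block lies on such a path. The blocks at depth $t\le L$ have total size

$$r_t\prod_{i<t}(r_i-1)\ \ge\ \Big(1-\sum_{j\ge1}16^{-j}\Big)\prod_{i\le t}r_i\ \ge\ \frac12\prod_{i\le t}r_i .\qquad\square$$

## D Proof of Theorem 3

The proof has four steps. We choose amplitudes along a chain, build a tree of such chains, change coordinates to obtain condition (2), and count.

**Step (a): amplitudes and sizes.** Let $\tau=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. Then

$$\alpha=\frac{\cosh\tau}{\sqrt\kappa\sinh\tau},\qquad\gamma=\frac1{\sqrt\kappa\sinh\tau},\qquad\tau\le\sinh\tau=\frac{2\sqrt\kappa}{\kappa-1}\le\frac4{\sqrt\kappa}.$$

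Put $\Lambda=\ln(\mu\kappa)$ and $T=\lceil\Lambda/\tau\rceil$. For $0\le t\le T+1$, define

$$s_t=\frac{\sinh((T+1-t)\tau)}{\sinh((T+1)\tau)},\qquad c_t=\frac{\cosh((T+1-t)\tau)}{\sqrt\kappa\,\sinh((T+1)\tau)} .$$

We have $1=s_0\ge\dots\ge s_{T+1}=0$ and $1\ge\alpha\ge c_0\ge\dots\ge c_{T+1}>0$. The addition formulas give

$$\alpha s_t-\gamma s_{t+1}=c_t,\qquad\gamma s_t-\alpha s_{t+1}=c_{t+1}\qquad(0\le t\le T). \tag{A.1}$$

Let $q$ be the smallest power of two with $qc_{T+1}\ge2\mu+1$. Since $1/c_{T+1}\le\sqrt\kappa\,e^{\Lambda+2\tau}$, we have $\ln q\le C_0\Lambda$ for an absolute constant $C_0$.

In this appendix, $r_0$ is the largest power of two not exceeding $\bar k/(2T+2)$. Set

$$r_i=r_0q^{-2i},\qquad L=\lfloor\tfrac14\log_qr_0\rfloor,\qquad D=\lfloor\tfrac18\log_qr_0\rfloor .$$

For large $\bar k$ and every $i\le L$, we have $2^Dq^{D+1+T}\le\sqrt{r_0}\le r_i$. The two outer quantities are powers of two. A block of size $r_i$ can therefore be indexed by $\mathbb F_2^D\times\Omega$, with $\Omega$ as in Lemma 3 and suitable padding.

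For $y\in\mathbb F_2^D$, let $\chi_y(a)=(-1)^{\langle a,y\rangle}$. Within one block, the subspaces $\chi_y\otimes\mathbb R^\Omega$ are mutually orthogonal.

**Step (b): a tree of modules.** Fix a nonzero $y_0\in\mathbb F_2^D$. A module at depth $i<L$ consists of the following blocks, all of size $r_i$:

- one *seed* block at level $0$, labelled by the empty sequence;
- for each $1\le t\le T$, one level-$t$ block for every sequence $(y_0,y_1,\dots,y_{t-1})$ with $y_1,\dots,y_{t-1}$ nonzero.

This module has one child module for each matrix $X=(y_1,\dots,y_T)$ with nonzero columns. A module at depth $L$ consists only of a seed block of size $r_L$.

Define $J$ by two kinds of exchanges.

1. For $0\le t<T$ and every $\theta\in\mathbb R^\Omega$, it exchanges $\chi_{y_t}\otimes\theta$ in block $(y_0,\dots,y_{t-1})$ with $\chi_0\otimes\theta$ in block $(y_0,\dots,y_t)$.
2. For each $X$, it exchanges $\chi_{y_T}\otimes\psi_X$ in block $(y_0,\dots,y_{T-1})$ with $q\mathbf 1$ in the seed of child $X$. Both vectors have norm $\sqrt{r_i}$.

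Within each block, the exchange with its predecessor uses a subspace of $\chi_0\otimes\mathbb R^\Omega$. The exchanges with its successors use distinct nonzero values of $y$. So all exchanged subspaces are mutually orthogonal. Let $J$ vanish on the orthogonal complement of their span. Then $J$ is symmetric and $\|J\|\le1$. Put $W=\alpha I+\gamma J$.

Fix a module at depth less than $L$ and one of its children $X$. In the level-$t$ block determined by $X$, put

$$B_t=\chi_{y_t}\otimes\psi_X\quad(0\le t\le T),\qquad A_t=\chi_0\otimes\psi_X\quad(1\le t\le T).$$

Let $A_{T+1}=q\mathbf 1$ in the child's seed. Thus $J$ exchanges $B_t$ and $A_{t+1}$. Define $g_X=\sum_{t=0}^T(s_tB_t-s_{t+1}A_{t+1})$. By (A.1),

$$g_X=B_0+\sum_{t=1}^Ts_t(B_t-A_t),\qquad Wg_X=c_0B_0+\sum_{t=1}^Tc_t(B_t+A_t)+c_{T+1}A_{T+1}. \tag{A.2}$$

**Step (c): the change of coordinates.** Let $Q$ be the orthogonal matrix that is the identity on seeds and acts as $Q_{a,t}$ on the slice $\{a\}\times\Omega$ of every level-$t$ block with $t\ge1$. It does not depend on any choice of path.

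The vector $B_t+A_t$ equals $2\psi_X$ on the slices with $\langle a,y_t\rangle=0$ and vanishes on the others. The vector $B_t-A_t$ equals $-2\psi_X$ on the slices with $\langle a,y_t\rangle=1$ and vanishes on the others. By Lemma 3,

$$Q(B_t+A_t)\text{ has entries in }\{0,\pm2q\},\qquad Q(B_t-A_t)\text{ has entries in }\{0,\pm2\}. \tag{A.3}$$

Let $z$ equal $2\mu+1$ on the root seed and zero elsewhere. Apply Proposition 1 with the matrix $QJQ^\top$.

Take a path of modules from the root to depth $L$, and let $g$ be the sum of the vectors $g_X$ along it. The point $\bar x=z+QWg$ has gradient $Qg$. The summands of $g$ lie in different modules, so (A.2) and (A.3) give $\|Qg\|_\infty\le2$.

On each seed of the path, every entry of $\bar x$ is at least $2\mu+1-c_0\ge2\mu$. Every other nonzero entry has magnitude $2qc_t\ge2\mu$ for some $t$. The support meets at most $T+1$ blocks in each module of the path and no other blocks. Its size is therefore at most $(T+1)\sum_ir_i\le\bar k$. Hence $\bar x$ is a target.

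**Step (d): counting.** Each of the $(2^D-1)^{TL}$ seeds at depth $L$ lies in the support of a target. Consequently

$$\ln|U(f)|\ \ge\ (D-1)TL\ln2\ =\ (1-o(1))\,\frac{T\ln2}{32\ln^2q}\,\ln^2\bar k .$$

The bounds $T\ge\Lambda\sqrt\kappa/4$ and $\ln q\le C_0\Lambda$ finish the proof. $\square$

## E Proof of Theorem 4

We may assume $p>k$. Termination follows from Lemma 2. Fix a target $\bar x$. Rescaling $f$ and its argument does not change the sets selected by the algorithm, so assume $m=1$ and $\bar x_{\min}=1$. Then $\|\nabla f(\bar x)\|_\infty\le1/\mu$.

Let $d=\bar x-\hat x$. By Lemma 2, $\|d\|\le R$. Outside $P_0$ the vector $d$ agrees with $\bar x$. Hence every restriction $v$ of $d$ to a set disjoint from $P_0$ satisfies

$$\|v\|_1\le\|v\|^2. \tag{A.4}$$

**Step (a): the gradient outside $P_0$.** Let $G=P_0\setminus F$. Since $\nabla f(\hat x)=\nabla f(\bar x)-Hd$, Lemma 1 gives $\|(\nabla f(\hat x))_G\|\le\sqrt{|G|}/\mu+\kappa R$. By the selection rule (S2), every $j\notin P_0$ satisfies

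$$|[\nabla f(\hat x)]_j|\le\frac1\mu+\frac{\kappa R}{\sqrt{|G|}}\le\frac1\mu+\sigma .$$

Therefore

$$|[Hd]_j|\le\frac2\mu+\sigma=1-3\sigma\qquad(j\notin P_0). \tag{A.5}$$

**Step (b): distant layers interact weakly.** Put $\delta=(\kappa-1)/2=\sigma\Gamma/\omega$. Every principal submatrix of $H-\frac{\kappa+1}2I$ of order at most $2k$ has norm at most $\delta$. Thus

$$\|H_{P,P'}\|\le\delta\qquad\text{for disjoint }P,P'\text{ with }|P\cup P'|\le2k. \tag{A.6}$$

For $0\le i<\ell$, the squared row norms of $H_{P_{i+1},P_i}$ therefore sum to at most $\delta^2n_i$. By the selection rule (S3), every $j\notin P_0\cup\dots\cup P_{i+1}$ satisfies

$$\|H_{j,P_i}\|\le\delta\sqrt{\frac{n_i}{n_{i+1}}}\le\frac{\delta}{\Gamma\ell\rho_{i+1}}=\frac{\sigma}{\ell\rho_i}. \tag{A.7}$$

**Step (c): geometric decay.** We claim that, for $0\le t\le\ell+1$, the part of $d$ outside $P_0\cup\dots\cup P_{t-1}$ has norm at most $\rho_t$. For $t=0$ this holds because $R\le\rho_0$.

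Let $t\ge1$, and assume the claim for smaller indices. Write $d=v_0+\dots+v_t$, where $v_i=d_{P_i}$ for $i<t$ and $v_t$ is the remainder. Then $\|v_i\|\le\rho_i$ for $i<t$. Set $w_0=0$ and $w_i=\omega^i$ for $i\ge1$, and let $y=\sum_iw_iv_i$. Strong convexity and an expansion of both sides give

$$\|y\|^2\le y^\top Hy=\sum_iw_i^2\,v_i^\top Hd-\sum_{i<j}(w_j-w_i)^2\,v_i^\top Hv_j. \tag{A.8}$$

We bound the right side in four parts.

- By (A.4) and (A.5), the first sum is at most $(1-3\sigma)\|y\|^2$.
- For $j\ge i+2$, (A.7) and (A.4) give $|v_i^\top Hv_j|\le\sigma\|v_j\|^2/\ell$. Each $j$ has at most $\ell$ such partners $i$, and $(w_j-w_i)^2\le w_j^2$. These pairs contribute at most $\sigma\|y\|^2$.
- For $j=i+1$ with $i\ge1$, we have $\delta(w_{i+1}-w_i)^2=\sigma w_iw_{i+1}$. Apply (A.6) to the supports of $v_i$ and $v_{i+1}$. These pairs contribute at most $\sigma\sum_iw_iw_{i+1}\|v_i\|\|v_{i+1}\|\le\sigma\|y\|^2$.
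- By (A.6), the pair $(0,1)$ contributes at most $\omega^2\delta R\|v_1\|\le\sigma\Gamma R\|y\|$.

So (A.8) yields $\sigma\|y\|^2\le\sigma\Gamma R\|y\|$. It follows that $\|v_t\|\le\omega^{-t}\|y\|\le\rho_t$, which proves the claim.

By the definition of $\ell$, we have $\rho_{\ell+1}<1=\bar x_{\min}$. The claim at $t=\ell+1$ therefore shows that $\bar x$ has no nonzero entry outside the output.

**Step (d): the output size.** Fix $\kappa$ and $\mu$. Then $\ln\rho_0=\frac12\ln\bar k+O(1)$, $\ell=O(\ln\bar k)$ and $n_0=O(\bar k)$. Also

$$\sum_{i=1}^\ell2\ln\rho_i\le\int_0^\infty2(\ln\rho_0-u\ln\omega)_+\,du=\frac{\ln^2\rho_0}{\ln\omega}$$

for large $\bar k$. Since $k\le(\ell+1)\,n_0\prod_{i=1}^\ell2(\Gamma\ell\rho_i)^2$, we obtain

$$\ln k\le\frac{\ln^2\bar k}{4\ln\omega}+O(\ln\bar k\,\ln\ln\bar k).\qquad\square$$

## F Proof of Corollary 1

Here $b$ and $r_i$ are as in Theorem 2.

**Part (a).** For fixed $\kappa$ and $\mu$, the number $b$ is constant. Theorem 2 gives

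$$\ln K_{\rm quad}\ge\sum_{i\ge0}(\ln r_0-2i\ln b)_+-\ln2=(1-o(1))\frac{\ln^2\bar k}{4\ln b}.$$

Theorem 4 gives an upper bound of the same order.

For $\kappa\ge2$, the displayed lower bound in the corollary is Theorem 3. For the upper bound, note that $\omega-1\ge\sqrt{2\sigma/\kappa}$ and $\sqrt{2\sigma/\kappa}<1$. Hence $\ln\omega\ge\frac12\sqrt{2\sigma/\kappa}$, and

$$\frac1{4\ln\omega}\le\sqrt{\frac{\mu\kappa}{2(\mu-2)}}<\sqrt{\frac{\mu\kappa}{\mu-2}} .$$

**Part (b).** Apply Theorem 2 with $t=\lceil a\rceil$. The disjoint sets have total size $\Omega(\bar k^{t+1})$, which exceeds $2\bar k^a$ for large $\bar k$. Any set of at most $\bar k^a$ indices therefore misses at least half of one of them. This amounts to $r_t/2=\Omega(\bar k)$ support coordinates of a target.

**Part (c).** Now $b$ and $\omega$ are both $\Theta(\bar k^\beta)$, while $\Gamma$ and $\ell$ are bounded and $n_0=\Theta(\bar k)$. For each fixed $i$, both $r_i$ and $\rho_i^2$ are $\Theta(\bar k^{1-2i\beta})$. Only a bounded number of them exceed $1$. The lower bound of Theorem 2 and the value of $k$ in (4) are thus both of order

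$$\prod_{i\ge0}\max\{1,\bar k^{1-2i\beta}\}=\bar k^{\nu(\beta)}.\qquad\square$$
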